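# Frames that Sparsify Fourier Integral Operators

Claude

*Autonomous unpublished manuscript*

## Repères qui rendent creux les opérateurs intégraux de Fourier

**Abstract.** Candès and Demanet showed that the curvelet matrix of a Fourier Integral Operator of order zero is bounded on $\ell_p$ for every $p>0$. We prove a converse. Suppose that a tight frame of $L_2(\mathbb R^n)$, $n\ge2$, has this property; no localization, smoothness or group structure is assumed. Then each of its elements is concentrated, in the sense of every $\ell_p$, on boundedly many parabolic frequency wedges, and on boundedly many cubes whose side is the square root of the wavelength. Hence its $\ell_1$ cost for a point source is at least that of curvelets, up to a constant. If the two costs are comparable at all scales and locations, then the change of frame to curvelets is bounded on every $\ell_p$, in both directions.

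**Résumé.** Nous considérons un repère ajusté quelconque de $L_2(\mathbb R^n)$, $n\ge2$, dans lequel les opérateurs intégraux de Fourier d'ordre zéro ont des matrices bornées sur tous les $\ell_p$. Nous montrons que ses éléments sont localisés à l'échelle parabolique. Si de plus il représente les sources ponctuelles aussi bien que les curvelets au sens $\ell_1$, il leur est équivalent dans tous les $\ell_p$.

## 1. Introduction

Curvelets give sparse matrices to Fourier Integral Operators (FIOs) [1,2]. In [1, Section 4], Candès and Demanet compare needles of width $2^{-j}$ and length $2^{-j\alpha}$, and argue that only $\alpha=1/2$ can work. We ask what happens when every tight frame may compete. Does sparsity alone force the parabolic scaling? What must be added to it to force curvelets?

Let $F=(f_\mu)$ be a tight frame of $L_2(\mathbb R^n)$, $n\ge2$, so that $\sum_\mu|\langle f,f_\mu\rangle|^2=\|f\|^2$. For $0<p\le1$ and $T$ bounded on $L_2$, put
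$$[f]_p=\sum_\mu|\langle f,f_\mu\rangle|^p,\qquad [T]_p=\sup_\mu\,[Tf_\mu]_p .$$
The reconstruction formula gives $[Tf]_p\le[T]_p[f]_p$. We say that $F$ *sparsifies* $T$ if $[T]_p<\infty$ for all $p$. This is property (8) of [1]. We need it only for three kinds of FIOs, with no uniformity in $T$.

**(W)** $F$ sparsifies the pseudo-differential operators with symbols in $S^0=S^0_{1,0}$, and the warpings $f\mapsto f\circ\kappa$. Here $\kappa$ is any diffeomorphism such that $\kappa$ and $\kappa^{-1}$ have bounded derivatives of each positive order.

**(E)** $F$ sparsifies one wave propagator $E=e(D)e^{i|D|}$, where $e$ is smooth, vanishes near $0$, and equals $1$ for $|\xi|\ge1/2$.

All our objects range over families. Implicit constants are uniform over the family, but may depend on exponents such as $p$ and $M$. Sequences are *sparse* if they are bounded in $\ell_p$ for every $p>0$. Functions are *sparse* if $[f]_p\lesssim1$ for every $p$. Under (W), the $f_\mu$ themselves are sparse.

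## 2. Curvelets

Let $(\Delta_j)_{j\ge0}$ be a smooth Littlewood–Paley decomposition, with $\Delta_j$ supported in $2^{j-1}\le|\xi|\le2^{j+1}$ for $j\ge1$. Let $\mathcal Q_j$ be the grid of cubes of side $2^{-j/2}$. For $j\ge1$, a maximal $2^{-j/2}$-separated set of unit vectors $\omega_{j,\ell}$ defines the parabolic wedges
$$W_{j,\ell}=\{\xi:\ 2^{j-1}\le|\xi|\le2^{j+1},\ |\xi/|\xi|-\omega_{j,\ell}|\le2^{-j/2}\}.$$

By a *system of molecules* we mean functions
$$2^{j(n+1)/4}\gamma_{(j,\ell)}(D_jR_{j,\ell}\,x-z),\qquad j\ge0,$$
where

1. $D_j=\operatorname{diag}(2^j,2^{\lfloor j/2\rfloor},\dots,2^{\lfloor j/2\rfloor})$, and $z$ runs over a fixed lattice;
2. there are $\asymp2^{j(n-1)/2}$ rotations $R_{j,\ell}$, and the directions $R_{j,\ell}^{-1}e_1$ are $\gtrsim2^{-j/2}$ apart;
3. the $\gamma_{(j,\ell)}$ are bounded in the Schwartz class $\mathcal S$, their spectra lie in a fixed ball, and for large $j$ they lie in $\{|\xi_1|\gtrsim1\}$.

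A *curvelet frame* $(\gamma_\nu)$ is a tight frame consisting of such a system and the lattice translates of a bandlimited Schwartz function; see [1,3,14]. Following [10,12], we call $F$ *equivalent to curvelets* if
$$\sup_\mu\sum_\nu|\langle f_\mu,\gamma_\nu\rangle|^p+\sup_\nu\sum_\mu|\langle f_\mu,\gamma_\nu\rangle|^p<\infty\quad\text{for every }p>0.\tag{1}$$

## 3. Main results

The first theorem says that sparsity forces the parabolic scale, in space and in direction.

**Theorem 3.1.** *Let $F$ be a tight frame obeying* (W), *and let $f$ range over a sparse family, for instance over $F$. Then for every $p>0$,*
$$\sum_{j\ge0}\sum_{Q\in\mathcal Q_j}\|\Delta_jf\|_{L_2(Q)}^p\le C_p.\tag{2}$$
*If $F$ also obeys* (E), *then*
$$\sum_{j\ge1}\sum_\ell\|\hat f\|_{L_2(W_{j,\ell})}^p\le C_p.\tag{3}$$

These estimates leave open the shape of $f_\mu$ along its direction of oscillation. Wave atoms, for example, are isotropic, yet they also behave well under warpings and wave propagation [5,6]. One further test removes this freedom. Fix $\varphi\ne0$ with $\hat\varphi\in C_c^\infty(\mathbb R^n\setminus0)$, and consider the point sources
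$$\varphi_{j,k}(x)=2^{jn/2}\varphi(2^j(x-k)),\qquad j\ge0,\ k\in\mathbb Z^n.$$

**Theorem 3.2.** *Let $F$ be a tight frame obeying* (W) *and* (E). *Then $[\varphi_{j,k}]_1\gtrsim2^{j(n-1)/4}$. Moreover, $F$ is equivalent to curvelets if and only if*
$$[\varphi_{j,k}]_1\lesssim2^{j(n-1)/4}\quad\text{for all }j,k.\tag{4}$$

The hypothesis (4) concerns only $p=1$, while the conclusion (1) holds for all $p>0$. Equivalent frames sparsify the same operators. Together with [1, Theorem 3.2], this characterizes planar curvelets: *up to equivalence, they are the only tight frame that sparsifies FIOs and is, among such frames, optimal for point sources.* In particular, any such frame inherits from [3] the $\ell_p$ bounds, $p>2/3$, on the coefficients of images with $C^2$ edges.

## 4. Necessity of the parabolic scaling

We assume (W) throughout. Near a given point, about $N=2^{jn}$ frame elements are active at frequency $2^j$. The idea is that a function much longer than $2^{-j/2}$ has too many bent copies for so few elements to represent.

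We often use the following *row principle*: an array is sparse if its rows are uniformly sparse and its row maxima form a sparse sequence. It follows from $\sum|c|^p\le\max|c|^{p/2}\sum|c|^{p/2}$.

### 4.1. Packets

Say that $u$ is *localized at* $(j,k)$, $k\in\mathbb Z^n$, if $\|u\|\lesssim1$, its spectrum lies in $\{|\xi|\asymp2^j\}$ (in $\{|\xi|\lesssim1\}$ if $j=0$), and for some fixed $R$,
$$|\partial^\alpha u(x)|\lesssim(2^j|x-k|)^{-M}\quad\text{for }|x-k|\ge R\text{ and all }\alpha,M.\tag{5}$$
A *packet* is a function that is localized and sparse. For bounded $j$, localized functions are translates of a bounded subset of $\mathcal S$. All our estimates on packets are then immediate, so we take $j$ large when convenient.

We use finitely many orthonormal coordinate systems $x-k=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, with dual variables $(\lambda,\eta)$. A *bending* is a map $(t,y)\mapsto(t+\sigma y_1^2,y)$ with $0\le\sigma\le1$.

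**Lemma 4.1.**

(a) *$[a(x,D)]_p\lesssim1$ for $a$ in a bounded subset of $S^0$.*

(b) *The functions $\phi(\cdot-k)$, with $\phi$ bounded in $\mathcal S$ and $k\in\mathbb Z^n$, are sparse.*

(c) *Let $u$ be localized at $(j,k)$. In the variable $x-k$, let $\kappa$ be the composition of a bending and an element of a fixed compact set of orientation-preserving affine maps. Then $[u\circ\kappa]_p\lesssim1+[u]_p$.*

*Proof.* (a) The map $a\mapsto[a(x,D)]_p$ is finite, subadditive and $p$-homogeneous on the Fréchet space $S^0$. It is lower semicontinuous by Fatou's lemma, so Baire's theorem applies.

(b) Fix $\phi_0\in\mathcal S$ of norm one, and put $s=\sup_\mu|\langle f_\mu,\phi_0(\cdot-k)\rangle|$. The operators $f\mapsto\langle f,\phi_0(\cdot-k)\rangle\phi(\cdot-k)$ have symbols bounded in $S^0$. Hence $s^p[\phi(\cdot-k)]_p\lesssim1$. Taking $\phi=\phi_0$ gives $1\le s^{3/2}[\phi_0(\cdot-k)]_{1/2}\lesssim s$, and (b) follows.

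(c) By (a), (b) and (5), we may replace $u$ by a smooth truncation supported in $|x-k|\le R+1$. The map $\kappa$ is a product of boundedly many flows, for bounded times, of fields $V(x-k)$, with $V$ in a finite list. Replace each $V$ by a smooth $L\mathbb Z^n$-periodic field, $L$ an integer, which agrees with $V$ on a ball so large that $u\circ\kappa$ is unchanged.

Now only finitely many fields $V(x-k)$ occur, and their flows are warpings. Along each flow, $[\,\cdot\,]_p$ is a finite, lower semicontinuous, submultiplicative function of time. By Baire's theorem it is locally bounded. ∎

**Lemma 4.2.** *A sparse $f$ can be written as $\sum\beta_{jk}u_{jk}$, where $(\beta_{jk})$ is sparse and $u_{jk}$ is a packet at $(j,k)$.*

*Proof.* Let $\chi_k=\chi(\cdot-k)$ be a smooth, compactly supported partition of unity. Let $(A_m)$ be either $(\chi_k)$ or $(\Delta_j)$, restricted to a residue class on which the $A_mf$ are orthogonal. Write the nonzero ones as $\alpha_me_m$, with $\alpha_m>0$ and $(e_m)$ orthonormal.

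Since $\sum_m|\langle e_m,f_\mu\rangle|^2\le1$, Jensen's inequality gives
$$\sum_m\alpha_m^p=\sum_\mu\sum_m\alpha_m^p|\langle e_m,f_\mu\rangle|^2\le\sum_\mu\Big(\sum_m|\langle A_mf,f_\mu\rangle|^2\Big)^{p/2}.$$
The right side is $\lesssim1$ by Khintchine's inequality and Lemma 4.1(a), applied to finite sums $\sum\pm A_m$. Using this for $f$ and then for $\chi_kf$, we find by the row principle that $(\|\Delta_j\chi_kf\|)_{j,k}$ is sparse. Put
$$\beta_{jk}=\|\Delta_j\chi_kf\|^{1/2}+2^{-j}\|\chi_kf\|,\qquad u_{jk}=\beta_{jk}^{-1}\Delta_j\chi_kf,$$
omitting zero terms. The first summand of $\beta_{jk}$ gives $[u_{jk}]_p\le[\Delta_j\chi_kf]_{p/2}\lesssim1$. The second gives (5). ∎

Multipliers $\psi(2^{-j}D)$ split a packet into packets whose spectra lie in one of finitely many cones of aperture $1/10$. For each cone, choose $n$ independent unit vectors making an angle of at least $\pi/4$ with its axis. Each of them is the $y_1$-axis of a coordinate system in which the cone lies in $\Gamma=\{\lambda\ge|\xi|/2\}$. Whenever we work in such coordinates, packets are understood to have spectrum in $\Gamma$.

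### 4.2. Partners

For $\tau\in\{0,\frac12\}$ and $g=(a,b,c,s)\in(0,\infty)\times\mathbb R^{n-1}\times\mathbb R^{n-1}\times\mathbb R$, put
$$U_gu(t,y)=a^{(1+\tau(n-1))/2}\,u(at+c\cdot y+s,\ a^\tau y+b),\qquad dg=\frac N{(2\pi)^n}\frac{da}a\,db\,dc\,ds.$$
Each value of $\tau$ gives a group of unitary operators. We take $\tau=0$ unless we say otherwise. When $a\asymp1$, the measure $dg$ is comparable to both Haar measures.

Let $u_\lambda(y)$ be the unitary Fourier transform of $u$ in $t$. Then
$$\langle U_gu,v\rangle=a^{(1+\tau(n-1))/2}\!\int e^{i\lambda s}\,\mathcal V_{u,v}\,d\lambda,\qquad \mathcal V_{u,v}=\int e^{i\lambda c\cdot y}u_\lambda(a^\tau y+b)\overline{v_{a\lambda}(y)}\,dy.\tag{6}$$
For $\lambda>0$, Plancherel's theorem in $c$ gives
$$\iint\mathcal V_{u,v}\overline{\mathcal V_{u',v'}}\,db\,dc=(2\pi/\lambda)^{n-1}\langle u_\lambda,u'_\lambda\rangle\langle v'_{a\lambda},v_{a\lambda}\rangle.\tag{7}$$
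Integrating also in $s$ and $a$, we get the Calderón formula
$$\langle\!\langle h',h\rangle\!\rangle\,v=\int\langle v,U_gh\rangle\,U_gh'\,dg,\qquad\langle\!\langle h',h\rangle\!\rangle=\int\langle h'_\lambda,h_\lambda\rangle(2^j/\lambda)^n\,d\lambda.\tag{8}$$
It holds when $h_\lambda,h'_\lambda$ vanish unless $\lambda\asymp2^j$, and $v_\lambda=0$ for $\lambda<0$.

**Lemma 4.3.**

(a) *Two packets $u_1,u_2$ at $(j,k)$ have a* partner: *a packet $h$ at $(j,k)$ with $\|h\|\gtrsim1$ such that, for all $p$ and both values of $\tau$,*
$$\int\big(|\langle U_gu_i,h\rangle|^p+|\langle u_i,U_gh\rangle|^p\big)\,dg\lesssim1,\qquad i=1,2.$$

(b) *Let $P=\psi(2^{-j}D)\zeta(x-k)$, with $\psi\in C_c^\infty(\Gamma\setminus0)$ and $\zeta\in C_c^\infty$ real and nonzero. Then $\sum_\mu\|Pf_\mu\|^p\lesssim N$.*

*Proof.* We first show that $\gtrsim N$ of the numbers $\alpha_\mu=\|Pf_\mu\|$ exceed a fixed $\delta>0$. Computing Hilbert–Schmidt norms from the kernels, we have
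$$\sum_\mu\alpha_\mu^2\lesssim N,\qquad\sum_{\mu,\mu'}|\langle Pf_\mu,Pf_{\mu'}\rangle|^2=\|P^*P\|_{HS}^2\gtrsim N.$$
The pairs with $\alpha_{\mu'}\le\alpha_\mu\le\delta$ contribute at most $\sum_{\alpha_\mu\le\delta}\alpha_\mu^3[P^*P]_{1/2}\lesssim\delta N$ to the double sum. Each row contributes $O(1)$. The claim follows for small $\delta$.

Next, every packet $u$ at $(j,k)$ obeys
$$\sum_\mu\int|\langle U_gu,Pf_\mu\rangle|^p\,dg=\int[P^*U_gu]_p\,dg\lesssim N.\tag{9}$$
Indeed, the spectra show that $P^*U_gu=0$ unless $a\asymp1$ and $|c|\lesssim1$. For bounded $(b,s)$, use Lemma 4.1(a),(c). For large $(b,s)$, (5) shows that $(2^j|(b,s)|)^MP^*U_gu$ is bounded in $\mathcal S$ as a function of $x-k$, so Lemma 4.1(b) applies.

By (9) and Chebyshev's inequality, for a suitable $C_l$ the bounds $\int|\langle U_gu_i,Pf_\mu\rangle|^{1/l}dg\le C_l$ fail for at most a fraction $2^{-l-1}$ of the $\mu$ with $\alpha_\mu>\delta$. So one such $\mu$ works for all $l\ge1$. Take $h=Pf_\mu$. The substitution $g\mapsto g^{-1}$ completes (a).

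For (b), apply (8) with a packet $h$ of norm $\gtrsim1$:
$$\alpha_\mu^2\lesssim\int|\langle Pf_\mu,U_gh\rangle|^2dg\lesssim\alpha_\mu^{2-p}\int|\langle Pf_\mu,U_gh\rangle|^pdg.$$
Now divide by $\alpha_\mu^{2-p}$ and use (9). ∎

### 4.3. Bending

Curvature enters through the fact that a parallelepiped inscribed in a circular cone has an edge parallel to a generator.

**Lemma 4.4.** *Let $\phi\in L_1\cap L_2$ be a function of $z=(\lambda,\rho)\in\mathbb R\times\mathbb R^{n-1}$, supported where $\lambda\asymp1$, with $\|\phi\|_1\le1$. Suppose that $|\phi|$ has integral at most $\varepsilon\le1$ over each set $\{m\le\rho_1/\lambda<m+1\}$, $m\in\mathbb Z$. Put $\mathcal F_\sigma(x)=\int\phi(z)e^{i(x\cdot z+\sigma\rho_1^2/\lambda)}dz$. Then*
$$\int_0^1\|\mathcal F_\sigma\|_4^4\,d\sigma\lesssim\varepsilon^{2/9}\|\mathcal F_0\|_2^2.$$

*Proof.* For $X=(z,r)\in\mathbb R^{n+1}$, let $\Phi(X)=|\phi(z)|\,1_{[0,1]}(r-\rho_1^2/\lambda)$. Since $|\int_0^1e^{i\sigma r}dr|\ge1/2$ for $0\le\sigma\le1$, Plancherel's theorem bounds the left side by a constant times
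$$\mathcal E(\Phi)=\iint D(V,V')\,dV\,dV',$$
where
$$D(V,V')=\int\Phi(X)\Phi(X+V)\Phi(X+V')\Phi(X+V+V')\,dX.$$

The quadratic form $q(X)=\rho_1^2-\lambda r$ has rank three and is $O(1)$ on the support of $\Phi$. For two points of this support,
$$q(X-X')=\lambda\lambda'(\rho_1/\lambda-\rho_1'/\lambda')^2+O(1).\tag{10}$$
Suppose that the eight points $Z_0\pm Z_1\pm Z_2\pm Z_3$ lie in the support. Averaging against the signs gives $q(Z_i,Z_l)=O(1)$ for $i\ne l$, and $\sum_{i=0}^3q(Z_i)=O(1)$. If $q(Z_1),q(Z_2),q(Z_3)$ were all large and positive, the $4\times4$ Gram matrix would be strictly diagonally dominant. This is impossible in rank three. So some edge $V$ is *short*, meaning that $q(V)\le C_0$.

Assume first that $\Phi\le T$, and let $A(V)=\int\Phi(X)\Phi(X+V)\,dX$. Then
$$A\le T,\qquad\int A\le1,\qquad\int D(V,V')\,dV'=A(V)^2,\qquad\int_{\rm short}A\lesssim\varepsilon,$$
the last by (10). If neither $V$ nor $V'$ is short, any two points $X$ contributing to $D(V,V')$ differ by a short vector. Then (10) gives $D(V,V')\lesssim T^3\varepsilon$.

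Let $\Omega$ be the set of $V$ that are not short and obey $A(V)>\varepsilon^{1/3}T$. Then $|\Omega|\le\varepsilon^{-1/3}T^{-1}$, and
$$\mathcal E(\Phi)\lesssim\int_{\Omega^c}A^2+|\Omega|^2T^3\varepsilon\lesssim T\varepsilon^{1/3}.$$

In general, cut $\Phi$ at height $T=\varepsilon^{-1/9}\|\Phi\|_2^2$. The part $\Phi'=\Phi1_{\Phi>T}$ has $\|\Phi'\|_1\le\varepsilon^{1/9}$, so $\mathcal E(\Phi')\le\varepsilon^{2/9}\|\Phi\|_2^2$ by Young's inequality. We conclude because $\mathcal E^{1/4}$ is a norm and $\|\Phi\|_2\asymp\|\mathcal F_0\|_2$. ∎

Define the slabs $S_m=\{m\le2^{j/2}y_1<m+1\}$.

**Lemma 4.5.** *A packet $u$ with $\|u\|\gtrsim1$ obeys $\sup_m\|u\|_{L_2(S_m)}\gtrsim1$.*

*Proof.* Normalize $\|u\|=1$, and call the supremum $\varepsilon$. We may assume $\varepsilon\le1/2$. Put $u^\sigma(t,y)=u(t+\sigma y_1^2,y)$, and let $\|h\|\le1$.

Fix $(a,b)$. In (6), bending inserts the factor $e^{i\sigma\lambda(y_1+b_1)^2}$, and a translation of $(c,s)$ reduces it to $e^{i\sigma\lambda y_1^2}$. In the variables $z=(2^{-j}\lambda,2^{-j/2}\lambda y)$, Lemma 4.4 applies with $2\varepsilon$; its two $L_1$ hypotheses follow from Cauchy–Schwarz. Integrating in $(a,b)$ and using (8), we get
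$$\int_0^1\!\!\int|\langle U_gu^\sigma,h\rangle|^4\,dg\,d\sigma\lesssim\varepsilon^{2/9}\int|\langle U_gu,h\rangle|^2\,dg\lesssim\varepsilon^{2/9}\|h\|^2.\tag{11}$$

Now let $g$ range over a fixed compact neighborhood of the identity, whose measure is $\asymp N$. The unit vectors $w=U_gu^\sigma$ have $[w]_1\lesssim1$ by Lemma 4.1(c), so $\sup_\mu|\langle w,f_\mu\rangle|\gtrsim1$.

By (5) and Bernstein's inequality, $\||x-k|w\|+2^{-j}\|\nabla w\|\lesssim1$. Hence $\|w-\Pi w\|\lesssim1/\Lambda$ for $\Pi=1_{|x-k|\le\Lambda}1_{|D|\le\Lambda2^j}$. For a large fixed $\Lambda$, it follows that $\sum_\mu|\langle w,\Pi^*f_\mu\rangle|^4\gtrsim1$. Integrate this in $(g,\sigma)$ and apply (11) to each $\Pi^*f_\mu$:
$$N\lesssim\varepsilon^{2/9}\|\Pi\|_{HS}^2\lesssim\varepsilon^{2/9}N.\qquad∎$$

### 4.4. Proof of Theorem 3.1

We first show that for packets $v$, the sequence $v_m=\|v\|_{L_2(S_m)}$ is sparse. Let $h$ be a partner of $v$. By Lemma 4.5, some $h'=h1_{S_{m_0}}$ has $\langle\!\langle h',h\rangle\!\rangle\asymp\|h'\|^2\gtrsim1$.

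Let $G_l=\{g:l\le2^{j/2}b_1<l+1\}$. For $g\in G_l$, the function $U_gh'$ is supported in $S_{m_0-l-1}\cup S_{m_0-l}$, and
$$|\langle v,U_gh\rangle|\le B_l:=\sum_mv_m(h_{m+l}+h_{m+l+1}).$$
Put $e_l=\int_{G_l}|\langle v,U_gh\rangle|^pdg$, so that $\sum e_l\lesssim1$. Then (8) gives
$$v_{m_0-l}\lesssim e_lB_l^{1-p}+e_{l-1}B_{l-1}^{1-p}.\tag{12}$$

Since $B_l\lesssim1$, the sequences $(v_m)$ are bounded in $\ell_1$. Suppose that they are bounded in $\ell_r$, $r\le1$, for every family of packets. This applies to $h$ too, so $(B_l)$ is bounded in $\ell_r$. Taking $p=r/2$ in (12), Hölder's inequality bounds $(v_m)$ in $\ell_{r'}$, with $1/r'=1/r+1/2$. By induction, $(v_m)$ is sparse.

This holds in $n$ independent directions. The norm of $v$ on an intersection of $n$ slabs is at most the geometric mean of its norms on those slabs. Hence
$$(\|v\|_{L_2(Q)})_{Q\in\mathcal Q_j}\text{ is sparse for packets }v\text{ at }(j,k).\tag{13}$$
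Lemma 4.2 now gives (2).

For (3), let $v=\sum_{|j'-j|\le1}\Delta_{j'}f$. Let $m_\ell\ge0$ be a smooth cutoff adapted to $W_{j,\ell}$, equal to $1$ there and vanishing for $|\xi|<1/2$. By the standard integration by parts [13], the kernel of $m_\ell(D)e^{-i|D|}$ has $L_1$ norm $O((1+r)^{-M})$ on $\{|x-\omega_{j,\ell}|\ge r2^{-j/2}\}$. Writing $x_Q$ for the center of $Q$, we obtain
$$\|\hat f\|_{L_2(W_{j,\ell})}^2\lesssim\langle m_\ell(D)e^{-i|D|}Ev,v\rangle\lesssim\sum_{Q,Q'\in\mathcal Q_j}\frac{\|v\|_{L_2(Q)}\|Ev\|_{L_2(Q')}}{(1+2^{j/2}|x_Q-x_{Q'}-\omega_{j,\ell}|)^M}.$$
Raise this to the power $p$ and sum over $\ell$, using the separation of the $\omega_{j,\ell}$. Then sum over $j$, applying (2) to $f$ and to $Ef$. This gives (3) with exponent $2p$. ∎

## 5. Uniqueness of curvelets

In Lemmas 5.1 and 5.3 we assume (W), (E) and (4). We first show that packets have the $L_1$ size of curvelets. We then reduce the rest to a problem in the single variable $\lambda$.

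### 5.1. Size

**Lemma 5.1.** *Packets at $(j,k)$ obey $\|v\|_1\lesssim2^{-j(n+1)/4}$.*

*Proof.* By (4) and the Parseval relation, $|\langle\varphi_{j,k},f_\mu\rangle|\gtrsim2^{-j(n-1)/4}$ for some $\mu$. The same holds for one of the finitely many conical pieces $\varphi'$ of $\varphi$.

Let $u=\psi(2^{-j}D)(\zeta(\cdot-k)f_\mu)$. Here $\psi$ is a real cutoff to a narrow cone, equal to $1$ on the spectrum of $\varphi'$, and $\zeta=1$ near $0$. This is a packet, and $|\langle\varphi'_{j,k},u\rangle|\gtrsim2^{-j(n-1)/4}$ for large $j$. By Lemma 4.1(c), we may rotate both functions about $k$ so that their spectra lie in $\Gamma$. Then $u'=2^{j(n-1)/4}(2^{-j}D_t)^n\varphi'_{j,k}$ obeys
$$|\langle\!\langle u',u\rangle\!\rangle|\gtrsim1,\qquad\|u'\|_1\lesssim2^{-j(n+1)/4}.$$

Let $h$ be a partner of $u$ and $v$. By (8),
$$\langle\!\langle u',u\rangle\!\rangle h=\int\langle h,U_gu\rangle U_gu'\,dg,\qquad\langle\!\langle h,h\rangle\!\rangle v=\int\langle v,U_gh\rangle U_gh\,dg.$$
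Only $a\asymp1$ contributes, so $\|v\|_1\lesssim\|h\|_1\lesssim\|u'\|_1$. ∎

### 5.2. A lemma in one variable

For $G(\lambda)=\int\check G(t)e^{-it\lambda}dt$, let $\|G\|_W=\|\check G\|_1$. This norm is submultiplicative and invariant under dilations. The *pieces* of $G$ are the functions $G_m$ with $\check G_m=\check G1_{[m,m+1)}$.

Call $G$ *compressible* if $(\|G_m\|_W)_m$ is sparse. Compressibility holds on bounded subsets of $\mathcal S$, and is preserved by sums, products, and dilations by factors $\asymp1$. A function is compressible *on an interval* if it agrees there with a compressible function. A function depending on $a$ is compressible *for most $a$* if, for each $\delta>0$, it is compressible with bounds depending on $\delta$ for all $a$ outside a set of measure $\delta$. This set may vary within the family.

**Lemma 5.2.** *Let $A,B,B^\sharp$ be supported in a fixed compact subset of $(0,\infty)$, with $W$-norms $\lesssim1$ and $|\int A|,|\int B|\gtrsim1$. If $A(a\lambda)B(\lambda)$ and $A(a\lambda)B^\sharp(\lambda)$ are compressible for most $a$, then $B^\sharp$ is compressible.*

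*Proof.* Fix $\Lambda\ge16$ such that the supports lie in $[2/\Lambda,\Lambda/2]$. Let $I_r=[\Lambda^{-r},\Lambda^r]$, and let $\zeta_r\in C_c^\infty(I_{r+1})$ equal $1$ on $I_r$. We use a small constant $\varepsilon$. In terms $O(\varepsilon)$, the implied constant does not depend on it.

*Step 1: boundedly many pieces carry nearly all the mass.* Outside a set of $a$ of measure $\varepsilon$, the product $G^a=A(a\lambda)B(\lambda)$ obeys $\sum\|G^a_m\|_W^{1/2}\le T$, where $T=T(\varepsilon)\ge1$. Rank pieces by their norms. By pigeonholing, there is an $L$ with $T^2/\varepsilon\le L\le C(\varepsilon)$ such that the pieces of $A$ and $B$ with ranks in $(L,L^3]$ have total norm at most $\varepsilon$.

Let $A^0,B^0$ be the sums of the $L$ largest pieces, and put $D^a=G^a-A^0(a\lambda)B^0(\lambda)$. Then $D^a$ is the sum of a function of norm $O(\varepsilon)$ and a function whose pieces all have norm $O(L^{-3})$.

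Consider the $O(L^2)$ indices that carry $A^0(a\lambda)B^0(\lambda)$ or one of the $L$ largest pieces of $G^a$. They contribute $O(\varepsilon+1/L)$ to $\|D^a\|_W$. For nonexceptional $a$, the other indices contribute at most $T^2/L$. Thus $\|D^a\|_W=O(\varepsilon)$ for these $a$, and $\|D^a\|_W=O(1)$ for the rest. Since
$$\int\lambda\,\zeta_1(\lambda)\zeta_1(a\lambda)D^a(\lambda)\,da=\Big(\int A\Big)B-\Big(\int\zeta_1A^0\Big)\zeta_1B^0,$$
$B$ is within $O(\varepsilon)$ of a bounded multiple of $\zeta_1B^0$. By symmetry, the same holds for $A$ and $\zeta_1A^0$.

*Step 2: averaging.* Put $G=\lambda A$. We find a bounded linear combination $A'$ of boundedly many dilates of $G$ such that
$$\|\zeta_9(A'-1)\|_W=O(\varepsilon).\tag{14}$$
By Step 1, $G$ is within $O(\varepsilon)$ of $\sum_{i\le L}e^{-im_i\lambda}g_i(\lambda)$, with $g_i$ bounded in $C_c^\infty(I_2)$. Take $R=\lceil L/\varepsilon\rceil$. When $|m_i|>R^2$, let $M_i$ be the average of the dilations by $1+l/(R|m_i|)$, $1\le l\le R^2$. Summing a geometric series gives
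$$\|M_i(e^{-im_i\lambda}g_i)\|_W\lesssim1/R+R/|m_i|\lesssim\varepsilon/L.$$

The $M_i$ are commuting contractions that preserve $\int G\,d\lambda/\lambda$. Their product $M$ involves only dilation factors in $[1,2]$. So $MG$ is within $O(\varepsilon)$ of a function $G^\flat$ that is bounded in $C_c^\infty(I_3)$, with bounds depending on $\varepsilon$.

The integral $\int G^\flat(a\lambda)\,da/a$ is a constant, equal to $\int A+O(\varepsilon)$. Its Riemann sums converge in $C^1(I_{10})$ and have total weight $O(1)$. Apply a fine enough sum to $MG$ and divide by $\int A$. This gives $A'$. Construct $B'$ in the same way. Then $A'(a\lambda)B'(\lambda)$ and $A'(a\lambda)B^\sharp(\lambda)$ are compressible for most $a$.

*Step 3: logarithms.* We claim that if $G$ is compressible and $\|G\|_W\le1/4$, then $\log(1+G)$ and $e^G-1$ are compressible.

Put $x_m=\|G_m\|_W$. By Hölder's inequality, $\sum x_m^{1-\delta}\le1/2$ for a fixed $\delta>0$. Expand $G^l$ by the multinomial theorem. The term with multi-index $\nu$ has at most $l$ pieces, and its norm is at most $(l!/\nu!)x^\nu\le2^{-l}x^{\delta\nu}$. Therefore
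$$\sum_m\|(G^l)_m\|_W^p\le l\,2^{-lp}\prod_m(1-x_m^{\delta p})^{-1}\lesssim l\,2^{-lp},$$
which proves the claim.

Now fix $\varepsilon$ small. Put $\alpha=\log(1+\zeta_9(A'-1))$, and define $\beta$ likewise from $B'$. By (14), the claim applies to $\zeta_4(\lambda)(A'(a\lambda)B'(\lambda)-1)$. Thus $\alpha(a\lambda)+\beta(\lambda)$ is compressible on $I_4$ for most $a\in I_4$.

Given $\rho\in I_3$, choose $a\in[1,2]$ such that neither $a$ nor $a\rho$ is exceptional, and subtract. We find that
$$\alpha(\rho\lambda)-\alpha(\lambda)\text{ is compressible on }I_3,\text{ uniformly for all }\rho\in I_3.\tag{15}$$

*Step 4: from differences to $\alpha$.* Take $\vartheta\in C_c^\infty(1/2,2)$ with $\sum_l\vartheta(2^l\lambda)=1$, and put $\tilde\alpha(\lambda)=\sum_l(\vartheta\alpha)(2^l\lambda)$. By (15), $\tilde\alpha-\alpha$ is compressible on $I_2$. Since $\tilde\alpha(2\lambda)=\tilde\alpha(\lambda)$, the differences $S^\rho=\tilde\alpha(\rho\,\cdot)-\tilde\alpha$ are compressible on each compact interval of $(0,\infty)$, uniformly for all $\rho>0$.

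Write $\tilde\alpha=\sum_{\nu\in\mathbb Z}d_\nu\lambda^{i\theta\nu}$, with $\theta=2\pi/\log2$. For a function $S$ with this periodicity, let $n_q(S)$ be the $\ell_2$ norm of its coefficients with $2^q\le|\nu|<2^{q+1}$. For $\zeta\in C_c^\infty(0,\infty)$, nonstationary phase gives
$$\int\zeta(\lambda)\lambda^{i\theta\nu}e^{it\lambda}d\lambda=O((1+|t|+|\nu|)^{-M})\quad\text{unless }|t|\asymp|\nu|.\tag{16}$$

Apply (16) and Bessel's inequality to each piece of $\vartheta S^\rho$, multiplied by $\zeta_1$. This shows that $(n_q(S^\rho))_q$ is sparse. Now $n_q(S^\rho)\le2n_q(\tilde\alpha)$, and the mean of $n_q(S^\rho)^2$ over a period of $\log\rho$ is $2n_q(\tilde\alpha)^2$. So $n_q(\tilde\alpha)^p$ is at most a constant times the mean of $n_q(S^\rho)^p$. Hence $(n_q(\tilde\alpha))_q$ is sparse.

Arrange the numbers $\|(\zeta_2\tilde\alpha)_m\|_W$, $m\neq0$, in rows $2^q\le|m|<2^{q+1}$. By (16) and what we just proved, the row maxima are sparse.

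To treat one row, fix a small $\delta$ and a smooth periodic function $\kappa(x)=\sum\kappa_le^{ilx}$, with $\kappa(0)=0$ and $\kappa=1$ for $\delta^2\le|x|\le1$. Choose $\rho$ with $\theta\log\rho=\delta2^{-q}$. Then
$$S=\sum_l\kappa_lS^{\rho^l}=\sum_\nu\kappa(\delta2^{-q}\nu)\,d_\nu\lambda^{i\theta\nu}$$
is compressible on compact intervals, uniformly in $q$. Its coefficients agree with those of $\tilde\alpha$ for $\delta2^q\le|\nu|\le2^q/\delta$. By (16), the pieces of $\zeta_2S$ and $\zeta_2\tilde\alpha$ in row $q$ differ by $O(2^{-qM})$. So the rows are uniformly sparse.

By the row principle, $\tilde\alpha$ is compressible on $I_2$, and hence so is $\alpha$. By Step 3, $1/A'=e^{-\zeta_1\alpha}$ is compressible on $I_1$. Finally, divide $A'(a\lambda)B^\sharp(\lambda)$ by $A'(a\lambda)$, for one nonexceptional $a\in[1,2]$. ∎

### 5.3. Profiles

Pass unitarily to the variables $(2^jt,2^{j/2}y)$. Now $\lambda\asymp1$ on the spectra of packets, and the factor $N$ disappears from $dg$. By Lemma 5.1, packets obey $\|v\|_1\lesssim1$. By (13) and (3), the sequence
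$$v^*_m=\|v\|_{L_2(y\in m+[0,1)^{n-1})}+\|\hat v\|_{L_2(\eta/\lambda\in m+[0,1)^{n-1})},\qquad m\in\mathbb Z^{n-1},$$
is sparse.

Let $H$ be the subgroup $a=1$. These two properties, and the integral bounds of Lemma 4.3(a), persist when the functions are moved by arbitrary elements of $H$. A *profile* of $v$ is a function $\lambda\mapsto\langle(U_gv)_\lambda,w_\lambda\rangle$, with $g\in H$ and $w$ bounded in $\mathcal S$. Its $W$-norm is $\lesssim\|v\|_1\lesssim1$.

**Lemma 5.3.** *Profiles of packets are compressible.*

*Proof.* Given $v$, take a packet $u$ at the same $(j,k)$ with $\|u\|\gtrsim1$, and a partner $h$ of $u$ and $v$. Lemma 4.3(a) supplies both.

Since $h^*$ is sparse, after a shear we have $\|\psi(D)h\|\gtrsim1$ for a fixed $\psi\in C_c^\infty$. Since $\|\psi(D)h\|_1\lesssim1$, it follows that $\|\psi(D)h\|_\infty\gtrsim1$. The same holds for $u$. So, after moving the three functions by elements of $H$, there is a fixed $w^0\in\mathcal S$ such that
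$$A=\langle w^0_\lambda,h_\lambda\rangle,\qquad B=\langle u_\lambda,w^0_\lambda\rangle$$
have integrals of modulus $\gtrsim1$, and the given profile is $B^\sharp=\langle v_\lambda,w_\lambda\rangle$. We check the hypothesis of Lemma 5.2 for $B^\sharp$. The proof for $B$ is identical.

Take $\tau=1/2$, and put $K_a(b,c,s)=\langle U_gv,h\rangle$ for $a\asymp1$. We first show that $K_a$ is uniformly smooth for most $a$. Let
$$Y(a)=\sum_{m,m'}\langle m'\rangle^M\,v^*_mh^*_{m'}\,\langle m-a^{1/2}m'\rangle^{-2M},\qquad\langle m\rangle=1+|m|.$$
Since $\int_{a\asymp1}\langle m-a^{1/2}m'\rangle^{-2}da\lesssim\langle m'\rangle^{-1}$, sparsity gives
$$\int_{a\asymp1}Y(a)^{1/M}da\lesssim\sum_{m,m'}(v^*_mh^*_{m'})^{1/M}\lesssim1.\tag{17}$$

Consider the pure derivatives of $K_a$ of order at most $M$.

- A derivative in $s$ inserts the bounded factor $i\lambda$ in (6).
- A derivative in $c$ inserts $i\lambda y$. The $y$-cells $m$ of $v$ and $m'$ of $h$ interact only if $m=a^{1/2}m'+b+O(1)$.
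- A derivative in $b$ multiplies $\hat v$ by $i\eta$. The $\eta/\lambda$-cells interact only if $m=a^{1/2}m'-a^{-1/2}c+O(1)$.

By Cauchy–Schwarz, all of them are $\lesssim(1+Y(a))\langle(b,c)\rangle^{3M}$. By Sobolev embedding on unit boxes, so are the mixed derivatives of order at most $M-2n$.

Let $Q$ be a unit box in $\mathbb R^{2n-1}$, centered at $(b_Q,c_Q,s_Q)$. Taylor's formula and the equivalence of quasi-norms on polynomials of bounded degree give, for $0<r\le1/2$,
$$\sup_Q|K_a|\lesssim r^{-(2n-1)/p}\|K_a\|_{L_p(2Q)}+r^{M-2n}\|K_a\|_{C^{M-2n}(2Q)}.$$
Take $M-2n\ge(2n-1)/p$ and $r^{(2n-1)/p}\asymp\|K_a\|_{L_p(2Q)}^{1/2}$. This is possible because $|K_a|\lesssim1$. We obtain
$$\sup_Q|K_a|\lesssim(1+Y(a))\langle(b_Q,c_Q)\rangle^{3M}\|K_a\|_{L_p(2Q)}^{1/2}.$$

Now use (7) with $(v,h)$ and $(w,w^0)$, and insert a smooth cutoff in $\lambda$. It shows that the inverse Fourier transform of $G^a=A(a\lambda)B^\sharp(\lambda)$ has the form $\int K_a(b,c,s)\,k_a(b,c,t-s)\,db\,dc\,ds$, with $k_a$ bounded in $\mathcal S$. Hence, for $p\le1/2$,
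$$\sum_m\|G^a_m\|_W^{2p}\lesssim(1+Y(a))^{2p}\,\|K_a\|_p^p.$$
By (17), Lemma 4.3(a) and Chebyshev's inequality, the right side is bounded outside a set of $a$ of arbitrarily small measure. For $p=1/l$, $l\ge2$, take this measure to be $\delta2^{-l}$. This shows that $G^a$ is compressible for most $a$. ∎

### 5.4. Proof of Theorem 3.2

On each wedge, $\hat\varphi_{j,k}$ has $L_2$ norm $\lesssim2^{-j(n-1)/4}$. By (3), $|\langle\varphi_{j,k},f_\mu\rangle|\lesssim2^{-j(n-1)/4}$ for all $\mu$. The Parseval relation then gives the lower bound on $[\varphi_{j,k}]_1$.

In the curvelet expansion of $\varphi_{j,k}$, there are $O(2^{j(n-1)/2})$ relevant pairs of scale and direction. Each contributes $\lesssim2^{j(n+1)/4}\|\varphi_{j,k}\|_1\asymp2^{-j(n-1)/4}$ to the $\ell_1$ norm. So curvelets obey (4), and so does every equivalent frame.

Conversely, assume (4). We claim that a packet $v$ has sparse coefficients against any system of molecules. Let $\gamma$ be a molecule whose spectrum meets that of $v$. Its direction has a $t$-component of size $\asymp1$. So, in the variables of Section 5.3, $\gamma=U_gw$ with $g\in H$ and $w$ bounded in $\mathcal S$.

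Put $V(x)=\langle v,\gamma(\cdot-x)\rangle$. For each $y$, the function $V(\cdot,y)$ is the Fourier transform of a profile. By Lemma 5.3, $\int|V(t,y)|^pdt\lesssim1$ for all $p$. Also,
$$\sup_t|V(t,y)|\lesssim\sum_m\langle y-m\rangle^{-M}v^*_m.$$
As in the row principle, $\|V\|_p\lesssim1$ for all $p$.

The Plancherel–Pólya inequality [15, Section 1.3.3] bounds the $\ell_p$ norm of the samples on a fixed lattice by the $L_p$ norm, for functions with spectrum in a fixed ball. It applies to $V$ after a linear change of variables of determinant $\asymp1$. So the coefficients of $v$ at each scale and direction are uniformly sparse. Their maxima are sparse by (3), and the row principle proves the claim. With Lemma 4.2, this bounds the first term of (1).

For the second term, curvelets of bounded scale are sparse by Lemma 4.1(b). Let $\gamma$ be a curvelet of large scale $j$, centered within $O(1)$ of $k$. Use its generator $\gamma_{(j,\ell)}$ in all directions to form a new system of molecules. This system has $\asymp N$ members $\gamma'$ of scale $j$ centered within $O(1)$ of $k$. Each is a rigid motion of $\gamma$, so $[\gamma]_p\lesssim1+[\gamma']_p$ by Lemma 4.1(c).

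Take $P=\psi(2^{-j}D)\zeta(x-k)$, with $\psi\in C_c^\infty(\mathbb R^n\setminus0)$ equal to $1$ on a large annulus, and $\zeta=1$ on a large ball. By Lemma 4.1(b), $[\gamma'-P^*\gamma']_p\lesssim1$. Sum over $\gamma'$. Applying the claim to the packets $Pf_\mu$, and then Lemma 4.3(b) cone by cone, we get
$$N[\gamma]_p\lesssim N+\sum_\mu\sum_{\gamma'}|\langle Pf_\mu,\gamma'\rangle|^p\lesssim N+\sum_\mu\|Pf_\mu\|^{p/2}\lesssim N.$$
This proves (1). ∎

## 6. Discussion

The sufficiency of the parabolic scaling goes back to Seeger, Sogge and Stein [13] and to Smith [14]. It was put in matrix form for curvelets in [1,2] and for shearlets in [11]. Kutyniok [12] and Grohs and Kutyniok [10] proved equivalences such as (1) between systems that are already assumed to be parabolic.

The closest work on necessity that we know is the comparison of power laws in [1, Section 4] and [2, Section 3.3], and the two-parameter family of wave packets of Demanet and Ying [5,6]. Getter and Trapasso [8] recently found sharp thresholds for deformation stability within that family. In all these works the shape of the frame elements is prescribed. Here it is deduced from the matrices.

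Several tools are borrowed. Changing windows through (8) is the basic device of coorbit theory [7]. Counting parallelepipeds and popular differences, as in Lemma 4.4, comes from additive combinatorics [9]. In Lemma 5.2, Step 3 is a uniform variant of the Wiener–Lévy theorem, and Step 4 is a difference property in the spirit of de Bruijn [4].

Our proofs use tightness, and they use sparsity for all $p$ at once. We do not know whether a single $p<1$ would give the corresponding conclusions for that $p$. We have also not classified the frames that obey (W) and (E) but fail (4).
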